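\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\lab}{\mathrm{lab}}
\numberwithin{equation}{section}

\title{Partial Gaussian Graphical Model Selection\\ without Eigenvalue Conditions in Time $d^{o(k)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the selection of partial Gaussian graphical models with $d$ variables and at most $k$ neighbors per response, with no condition on the covariates or on the spectrum. In this generality, the published methods with small sample size take time $d^{\Omega(k)}$. We show that for every $\epsilon>0$ and every sparsity level $k$, time $d^{\epsilon k+O(1)}$ suffices, with a sample size quasi-polynomial in $k\log d$. The sample size does not depend on the condition number, and the running time depends on it only through its logarithm. The same guarantee holds for prediction in sparse linear regression with an arbitrary fixed design. Both results follow from a deterministic construction that dominates all sparse combinations of given vectors by a short list of matrices of small trace.
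\end{abstract}

\section{Introduction}

Suppose that we observe $n$ samples of a response $Y\in\bR^p$ and a covariate $X\in\bR^q$, and put $d=p+q$. The partial Gaussian graphical model (pGGM) of Yuan and Zhang~\cite{YZ} describes the law of $Y$ given $X$ by two sparse blocks $\Omega_{yy}$ and $\Omega_{yx}$ of a precision matrix. Its purpose is to learn these blocks without modeling $X$. The ordinary Gaussian graphical model is the case $q=0$.

The convex estimator of~\cite{YZ} needs no sparsity in $\Omega_{xx}$. Its guarantee still depends on the extreme eigenvalues of $\Omega_{yy}$ and of the covariance of $X$, as is typical of $\ell_1$ methods. Such conditions are not statistically necessary. If each variable has at most $k$ neighbors and the nonzero partial correlations have magnitude at least $\kappa$, then $O(k\kappa^{-2}\log d)$ samples identify a Gaussian graph~\cite{MVL}. The price is a search over all neighborhoods, which takes time about $d^k$. It is therefore natural to ask whether strongly dependent variables force us to pay either a polynomial number of samples or a constant fraction of this exponent.

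We show that they do not, even when $k$ grows with $d$. For every integer $g\ge2$ we give an algorithm whose running time is $d^{O(k/g+1)}$ and whose sample size is, up to logarithms,
\[
\kappa^{-2}\exp\big\{(C^g\log(k\log d))^g\big\}.
\]
The result has the following features.
\begin{itemize}
\item \textbf{No conditioning assumption:} The sample size involves no eigenvalue, coherence or signal-to-noise ratio. For the graph on $Y$, the covariates may be any fixed vectors.
\item \textbf{Unbounded sparsity:} If $k\to\infty$, $\log k=(\log d)^{o(1)}$ and $\kappa=d^{-o(1)}$, then $d^{o(1)}$ samples and time $d^{o(k)}$ suffice. This includes every polylogarithmic degree.
\item \textbf{Regression:} The same trade-off holds for sparse linear regression with worst-case design and worst-case support, at the fast rate $1/n$.
\end{itemize}
We do not attain the optimal sample size. Our bound is quasi-polynomial in $k\log d$, its constants are far too large for practical use, and running times are counted in exact real arithmetic.

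\subsection{Related Work}

Penalized likelihood~\cite{RBLZ,RWRY,YZ} and neighborhood selection~\cite{MB} run in polynomial time under eigenvalue or incoherence conditions. Misra, Vuffray and Lokhov~\cite{MVL} removed these conditions by exhaustive search. Kelner, Koehler, Meka and Moitra~\cite{KKMM} reduced the time to about $d^{k+1}$ and asked when time $d^{o(k)}$ is possible. They gave polynomial-time algorithms for attractive and walk-summable models. Recent work avoids conditioning assumptions by observing Glauber dynamics in place of independent samples~\cite{SWMM,TD}.

The closest work is that of Kelner, Koehler, Meka and Rohatgi~\cite{KKMR}. They proposed to solve ill-conditioned sparse regression by building a dictionary that correlates with every sparse combination of the covariates, and we follow this plan. For arbitrary covariance and constant $k$ they obtained dictionaries of size $O(d^{k-1/2})$ and running time $d^{k-\Omega(1/k)}$. Chandrasekaran, Meka and Stavropoulos~\cite{CMS} treated arbitrary designs in polynomial time when the support is uniformly random. Hardness results for estimators that must be sparse~\cite{Nat,ZWJ} do not apply here, because our predictor is not sparse. There is also evidence that polynomial-time methods need about $k^2$ samples~\cite{BDT,KKMR24}, which is consistent with our bounds.

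Several of our tools have well-known sources. The log-determinant balancing in Section~\ref{sec:balance} is a hierarchical relative of Tyler's estimator and Forster's transform~\cite{Tyler,Forster}. The use of random walks to find small non-expanding sets follows~\cite{ABS}, and the use of such sets as hash buckets follows data-dependent hashing~\cite{ANNRW}. Randomly shifted grids are a standard way to make an algorithm insensitive to noise; see for example~\cite{ILPS}. The variance gap behind our edge test is Lemma~1 of~\cite{KKMM}.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$: the Euclidean norm of a vector, or the spectral norm of a matrix.
\item $\|\cdot\|_F$ and $|\cdot|_\infty$: the Frobenius norm and the largest absolute entry.
\item $\preceq$: the positive semidefinite order.
\item $\Pi_H$: the orthogonal projection onto a subspace $H$.
\item $[g]$: the set $\{1,\dots,g\}$.
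\end{itemize}
All implied constants are absolute. Running time counts exact operations on real numbers, including comparisons and rounding. A symmetric eigendecomposition is charged polynomial time.

\subsection{Outline}
Section~\ref{sec:model} defines the model and Section~\ref{sec:theory} states the results. Section~\ref{sec:alg} describes the main construction, and Section~\ref{sec:reg} applies it to regression and graph selection. Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app}.

\section{The Partial Gaussian Graphical Model}\label{sec:model}

Given covariates $X^{(1)},\dots,X^{(n)}$, the responses are independent, with
\begin{equation}\label{eq:model}
Y^{(l)}\sim\cN\big(-\Omega_{yy}^{-1}\Omega_{yx}X^{(l)},\ \Omega_{yy}^{-1}\big).
\end{equation}
This holds in particular when the pairs $(Y^{(l)};X^{(l)})$ are independent draws from $\cN(0,\Omega^{-1})$, which we call the \emph{jointly normal} case. We assume that each row of $(\Omega_{yy},\Omega_{yx})$ has at most $k$ nonzero off-diagonal entries. Throughout, $d\ge16$ and $1\le k\le d$.

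Write $Z=(Y;X)$. For each response $i\le p$, model~\eqref{eq:model} gives
\begin{equation}\label{eq:node}
Z_i=\sum_{j\ne i}\beta_jZ_j+\xi,\qquad \beta_j=-\Omega_{ij}/\Omega_{ii},\qquad \xi\sim\cN(0,1/\Omega_{ii}),
\end{equation}
where $\xi$ is independent of the other variables. This is a $k$-sparse regression. Its difficulty is cancellation: a sparse combination of columns may be far shorter than the columns, and nearly orthogonal to all of them.

\section{Theoretical Analysis}\label{sec:theory}

Our first result is deterministic. It captures all cancellations among any $g$ of $N$ given blocks, although it has no time to inspect the $N^g$ tuples.

\begin{theorem}\label{thm:geo}
Let $g\ge2$, $N\ge16$ and $\Lambda\ge2$, and let $B_1,\dots,B_N\in\bR^{n\times s}$ satisfy $\|B_b\|\le1$. In time $(2^gNn\log\Lambda)^{O(1)}$ one can compute a family $\cM$ of at most $2^{g+1}(gN)^2$ matrices with
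\[
0\preceq M\preceq I,\qquad \Tr M\le D,\qquad \log D\le\big(2^{O(g)}\log(s\log N)\big)^g,
\]
that has the following property. Whenever
\[
v=\sum_{i=1}^gB_{b_i}c_i\qquad\text{and}\qquad\sum_{i=1}^g\|c_i\|^2\le\Lambda^2\|v\|^2,
\]
there are $M_1,\dots,M_r\in\cM$ with $r\le2^g$ such that
\begin{equation}\label{eq:dom}
vv^\top\preceq4\|v\|^2(M_1+\dots+M_r).
\end{equation}
\end{theorem}

The bound $D$ depends on neither $n$ nor $\Lambda$. For the statistical results, let $C$ be a large absolute constant and put
\[
\Gamma_g=\exp\big\{(C^g\log(k\log d))^g\big\}.
\]

\begin{theorem}\label{thm:reg}
Let $\mathbf X\in\bR^{n\times d}$ and $f\in\bR^n$ be fixed, and let $y=f+\xi$ with $\xi\sim\cN(0,\sigma^2I)$. Let $\Lambda\ge2$ satisfy $|\mathbf X|_\infty\le\Lambda$ and $\Lambda^{-1}\le\sigma\le\Lambda$. Let $g\ge2$, $0<\delta\le1/2$ and $\Gamma=\Gamma_g\log^2(n/\delta)$, and assume $n\ge\Gamma$. There is a randomized algorithm with input $(\mathbf X,y,k,g,\Lambda,\delta)$ and running time
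\begin{equation}\label{eq:time}
d^{O(k/g+1)}(2^gn\log\Lambda)^{O(1)}
\end{equation}
whose output $\hat f$ satisfies the following with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] $\|y-\hat f\|^2\ge\|\xi\|^2-\sigma^2\Gamma$.
\item[(b)] If $f=\mathbf X\beta$ for a $k$-sparse $\beta$ with $|\beta|_\infty\le\Lambda$, then
\[
\frac1n\|\hat f-f\|^2\le\frac{\sigma^2\Gamma}{n}\qquad\text{and}\qquad\|y-\hat f\|^2\le\|\xi\|^2+2\sigma^2\Gamma .
\]
\end{itemize}
\end{theorem}

Part (a) says that the algorithm cannot fit noise, whether or not the signal is sparse. This is what lets a non-sparse predictor identify a graph.

\begin{theorem}\label{thm:graph}
Consider model~\eqref{eq:model} with arbitrary covariates. Let $g\ge2$, $0<\kappa\le1$ and $0<\delta\le1/2$. Assume that, for a large absolute constant $C'$,
\[
n\ge C'\kappa^{-2}\,\Gamma_g\log^2(nd/\delta).
\]
There is an algorithm that, with probability at least $1-\delta$, decides all pairs $i\ne j$ of responses as follows:
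\[
\Omega_{ij}=0\ \Rightarrow\ (i,j)\text{ is rejected},\qquad
|\Omega_{ij}|\ge\kappa\sqrt{\Omega_{ii}\Omega_{jj}}\ \Rightarrow\ (i,j)\text{ is selected}.
\]
In the jointly normal case the same holds when $j$ is a covariate.

The algorithm is given a number $\Lambda_0\ge2$ that bounds $|(\Omega_{yy},\Omega_{yx})|_\infty$ and $\|\Omega_{yy}^{-1}\|$, and also $\|\Omega^{-1}\|$ in the jointly normal case. Its running time is~\eqref{eq:time}, where $\Lambda$ is the larger of $\Lambda_0^2$ and the largest absolute entry of the data.
\end{theorem}

The next statement displays the trade-off more simply.

\begin{corollary}
Suppose that $\kappa^{-1}$ and $\log(1/\delta)$ are $d^{o(1)}$ and that $\log\Lambda=d^{O(1)}$. If $\log k=(\log d)^{o(1)}$, then the conclusion of Theorem~\ref{thm:graph} is achieved with $d^{o(1)}$ samples in time $d^{o(k)+O(1)}$.
\end{corollary}
\begin{proof}
We have $\log(k\log d)=(\log d)^{\gamma}$ with $\gamma\to0$. Let $g\to\infty$ so slowly that $g\gamma\le1/3$ and $C^{g^2}\le(\log d)^{1/3}$. Then $\log\Gamma_g\le(\log d)^{2/3}$, and Theorem~\ref{thm:graph} applies.
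\end{proof}

\section{Algorithm}\label{sec:alg}

We now describe the construction behind Theorem~\ref{thm:geo}. If two members of a tuple nearly share a direction, there are two possibilities. If many blocks share that direction, we factor it out for all of them. Otherwise we can guess cheaply a small bucket that contains both members. The directions that are factored out may in turn overlap. We therefore keep one partition for each subset of the $g$ positions.

An \emph{item} is a pair $(i,b)\in[g]\times[N]$, and $i$ is its \emph{color}. Set
\[
\bar N=gN,\qquad K=2^{g+2},\qquad L=\lceil3\log_2\bar N\rceil,\qquad \ell=\lceil(K+1)\ln L\rceil,\qquad\tau=4^{-g-1}.
\]
Let $m_0$ be the least power of two with $m_0\ge(8KL)^2$. Define
\begin{equation}\label{eq:D}
D_1=s,\qquad D_j=(m_0D_{j-1})^{6\ell},\qquad \omega_j=K^j/D_j,\qquad D=D_g .
\end{equation}
The weights $\omega_j$ decrease in $j$, and $\omega_g\le1$.

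\subsection{Cells}

A \emph{labeling} assigns a label $\lab_A(z)$ to each nonempty $A\subseteq[g]$ and each item $z$ with color in $A$. We always take $\lab_{\{i\}}(z)=z$. In the \emph{initial} labeling all other labels are constant.

Two items with colors in $A$ belong to the same \emph{cell of type $A$} if their labels $\lab_{A'}$ agree for all $A'\supseteq A$. Cells of different types are regarded as distinct. The \emph{level} of a cell $a$ is the size of its type, and $|a|$ is its number of items. We write $D_a,\omega_a$ for the parameters of its level. If $A\subsetneq A'$, each cell $a$ of type $A$ lies in exactly one cell $c$ of type $A'$, and we write $a\prec c$.

A tuple of items $z_i=(i,b_i)$, $i\in[g]$, is \emph{coherent} if for each $A$ the labels $\lab_A(z_i)$, $i\in A$, are equal. These items then lie in one cell $a_A$ of type $A$. The cells above $a_A$ are exactly the $a_{A'}$ with $A'\supsetneq A$.

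\subsection{Balancing}\label{sec:balance}

We attach an $n\times n$ matrix $Q_a\succeq0$ to each cell. For the level-one cell $\{(i,b)\}$ it is fixed to be $\Lambda^2B_bB_b^\top$. Define
\[
P_a^-=I+\sum_{c\succ a}Q_c,\qquad P_a=P_a^-+Q_a,\qquad M_a=(P_a^-)^{-1}-P_a^{-1},\qquad\vartheta_a=\Tr(P_a^{-1}Q_a).
\]
Thus $M_a$ describes what $a$ adds to the cells above it, and $\vartheta_a$ is the effective dimension of this addition. Since $\vartheta_a=\Tr(P_a^-M_a)$ and $P_a^-\succeq I$, we have $0\preceq M_a\preceq I$ and $\Tr M_a\le\vartheta_a$. For $a\prec c$ we have $P_a^-\succeq P_c$, and therefore
\begin{equation}\label{eq:G}
G_a^c:=P_c^{1/2}M_aP_c^{1/2}\qquad\text{satisfies}\qquad 0\preceq G_a^c\preceq I,\quad\Tr G_a^c\le\vartheta_a .
\end{equation}

\begin{definition}
The matrices $(Q_a)$ are \emph{balanced} if every cell $c$ satisfies
\begin{align}
\vartheta_c&\le D_c,\label{eq:B1}\\
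\sum_{a\prec c}|a|\,\omega_aM_a&\preceq4|c|\,\omega_cP_c^{-1}.\label{eq:B2}
\end{align}
\end{definition}

\begin{proposition}\label{prop:bal}
For any labeling, balanced matrices can be computed in at most $\bar ND\ln(1+\Lambda^2)$ updates, each taking time $(2^gNn)^{O(1)}$.
\end{proposition}

\begin{definition}
Let $A,A'$ be types, neither of which contains the other, and let $c$ be a cell of type $A\cup A'$. Cells $a,a'\prec c$ of types $A,A'$ are \emph{in conflict} if $\Tr(G_a^cG_{a'}^c)\ge\tau$.
\end{definition}

Conflicts are the only obstacle to~\eqref{eq:dom}.

\begin{proposition}\label{prop:free}
Let the tuple $((i,b_i))_{i\in[g]}$ be coherent, and suppose that no two of its cells $a_A$ are in conflict. Then every $v$ as in Theorem~\ref{thm:geo} that is formed from these blocks satisfies $vv^\top\preceq4\|v\|^2\sum_AM_{a_A}$.
\end{proposition}

\subsection{Refinement}

Fix $A,A'$ and $c$ as above. The \emph{conflict graph} is the bipartite graph whose sides are the cells of type $A$ and of type $A'$ below $c$, and whose edges are the conflicts. A vertex $a$ has weight $\mu(a)=|a|/|c|$.

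\begin{proposition}\label{prop:cover}
Suppose that the matrices are balanced. In time $(2^gNn)^{O(1)}$ one can compute a list of vertex sets $U$, each with an \emph{order} $m\ge m_0$ that is a power of two, such that:
\begin{itemize}
\item[(i)] every edge of the conflict graph lies inside one of the sets;
\item[(ii)] a set of order $m$ has $\mu(U)\le m^{-K}$;
\item[(iii)] every vertex lies in at most $mL$ sets of order $m$.
\end{itemize}
\end{proposition}

A \emph{move} is a tuple $(A,A',m,t,t')$. Here $A,A'$ are incomparable types, the order $m\ge m_0$ is a power of two, and $1\le t,t'\le mL$. To apply it, we compute the list of Proposition~\ref{prop:cover} in every cell of type $A\cup A'$. We then append a symbol to $\lab_{A\cup A'}(z)$ for each item $z$ of that cell:
\begin{itemize}
\item If the color of $z$ is in $A$, the symbol names the $t$-th set of order $m$ that contains its cell of type $A$.
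\item If the color of $z$ is in $A'\setminus A$, the symbol names the $t'$-th set of order $m$ that contains its cell of type $A'$.
\end{itemize}
A blank symbol is used when there is no such set. There are at most $4^g(mL)^2\le m^3$ moves of order $m$, whereas a correct move shrinks a cell by the much larger factor $m^K$.

\medskip\noindent\textbf{The construction.} If $D\ge n$, output $\cM=\{I\}$. Otherwise start from the initial labeling and explore every sequence of moves whose orders have product at most $\bar N^{1/4}$. Balance each labeling from scratch, and output all the matrices $M_a$ so obtained.

\section{Sparse Regression and Graph Selection}\label{sec:reg}

\subsection{Regression}

Put
\[
\alpha^2=2^{-g-3},\qquad\varepsilon=\frac{\alpha}{10},\qquad\varrho^2=1-\frac{\alpha^2}{4},\qquad r_t=\varrho^t\,nd\Lambda^2,\qquad\zeta=\frac13\sqrt{\frac\Gamma n}.
\]
We build iterates $f_t$, starting from $f_0=0$. Step $t$ has length at most $2r_t$, so $\|f_t\|\le2r_0/(1-\varrho)$.

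For an iterate $f_t$, form one block for each set of $\lceil k/g\rceil$ columns of $\mathbf X$, and append the column $f_t$ to every block. Repeat blocks if there are fewer than $16$. Divide the blocks by $R=nd\Lambda+2r_0/(1-\varrho)$ and apply Theorem~\ref{thm:geo} with parameter $3\Lambda R(d\Lambda+1)$. For each $M\in\cM$, take the span of its eigenvectors with eigenvalue at least $\alpha^2$. Call this family of subspaces $\mathcal H(f_t)$. Each has dimension at most $D/\alpha^2$.

Round $t$ proceeds as follows.
\begin{enumerate}
\item If $r_t\le\zeta\|y-f_t\|$ or $r_t<1/\Lambda$, stop and output $\hat f=f_t$.
\item Round $y$ to the nearest point $y_t$ of a cubic grid of mesh $\varepsilon r_t/\sqrt n$, which has a fresh uniformly random shift.
\item Choose $H\in\mathcal H(f_t)$ to maximize the norm of $w=\Pi_H(y_t-f_t)$.
\item If $\|w\|>2r_t$, set $f_{t+1}=f_t$. Otherwise take the coordinates of $w$ in a fixed orthonormal basis of $H$, round them toward zero to multiples of $\varepsilon r_t/\sqrt n$, and add the resulting vector to $f_t$.
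\end{enumerate}
Because of step~2, the early rounds do not see the noise. This removes the signal-to-noise ratio from the error bound.

\subsection{Graph Selection}

For each response $i$, apply the regression algorithm to~\eqref{eq:node}, and let $R_i$ be the residual sum of squares. For each candidate $j$, apply it again with column $j$ replaced by zero, obtaining $R_{ij}$. Select $(i,j)$ if
\[
R_{ij}\ge(1+\kappa^2/8)R_i .
\]
Each call uses failure probability $\delta/(2d^2)$. Its parameter $\Lambda$ is the larger of $\Lambda_0^2$ and the largest absolute entry of its own design.

\section{Conclusion}\label{sec:concl}

Partial Gaussian graphical models and sparse regressions can be learned without any conditioning assumption in time $d^{\epsilon k+O(1)}$, from a number of samples quasi-polynomial in $k\log d$. The superpolynomial loss arises in one place, the random walk of length $\ell$ in the proof of Proposition~\ref{prop:cover}. We do not know whether $\mathrm{poly}(k,\log d)$ samples suffice in the same time. Nor do we know whether, for bounded $k$, $O(\log d)$ samples suffice with an exponent in the running time that is independent of $k$.

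\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:bal}}
\begin{proof}
Consider the potential
\[
\Phi=\sum_a|a|\,\omega_a\big(\ln\det P_a-\ln\det P_a^-\big)\ge0 .
\]
Start with $Q_a=0$ at all levels above one. Then $\Phi\le\bar N\omega_1s\ln(1+\Lambda^2)=\bar NK\ln(1+\Lambda^2)$. We show that while the matrices are not balanced, one update lowers $\Phi$ by at least $\omega_g=K^g/D$. This proves the claim. A change in $Q_c$ affects only the term of $c$ and the terms of cells $a\prec c$. Level-one cells always satisfy both conditions, since there $\vartheta_a\le\operatorname{rank}Q_a\le s$.

\emph{Suppose that~\eqref{eq:B1} fails.} Take a violating cell $c$ of least level $j$, and halve $Q_c$. Then $P_c^-$ is unchanged. By concavity, $\ln\det P_c$ falls by at least $\vartheta_c/2>D_j/2$. So the term of $c$ falls by at least $|c|K^j/2$.

For $a\prec c$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Q_a^{1/2}(P_a^-)^{-1}Q_a^{1/2}$ before the update. The bracket in $\Phi$ equals $\sum_i\ln(1+\lambda_i)$. The new $P_a^-$ dominates half the old one, so the bracket rises by at most
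\[
\sum_i\ln\frac{1+2\lambda_i}{1+\lambda_i}\le\sum_i\frac{\lambda_i}{1+\lambda_i}=\vartheta_a\le D_a .
\]
The cells of a given type below $c$ are disjoint subsets of $c$. Hence the total rise is at most $2^g|c|K^{j-1}=|c|K^j/4$. The net decrease is at least $K^j/4\ge\omega_g$.

\emph{Suppose that~\eqref{eq:B2} fails at $c$.} An eigenvector computation gives $x$ with $x^\top P_c^{-1}x=1$ and $\sum_{a\prec c}|a|\omega_ax^\top M_ax>4|c|\omega_c$. Add $xx^\top$ to $Q_c$. The bracket of $c$ rises by $\ln2$.

For $a\prec c$, put $u=x^\top(P_a^-)^{-1}x$ and $u'=x^\top P_a^{-1}x$. Then $0\le u'\le u\le1$. The bracket of $a$ changes by
\[
\ln(1+u')-\ln(1+u)\le-(u-u')/2=-x^\top M_ax/2 .
\]
So $\Phi$ falls by at least $(2-\ln2)|c|\omega_c\ge\omega_g$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}
\begin{proof}
Write $Q_A,P_A,P_A^-,M_A$ for the matrices of the cell $a_A$, and put $P=I+\sum_AQ_A$. Let $w$ and $(e_A)_A$ be independent standard normal vectors in $\bR^n$, and define observations
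\[
O_A=Q_A^{1/2}w+e_A .
\]
The conditional mean of $w$ given $(O_J)_{J\supsetneq A}$ is $\hat w_A=(P_A^-)^{-1}\sum_{J\supsetneq A}Q_J^{1/2}O_J$. The conditional covariance is $(P_A^-)^{-1}$. Put
\[
T_A=I+Q_A^{1/2}(P_A^-)^{-1}Q_A^{1/2},\qquad\psi_A=(P_A^-)^{-1}Q_A^{1/2}T_A^{-1/2}.
\]
The Woodbury identity gives $\psi_A\psi_A^\top=M_A$. The normalized innovation
\begin{equation}\label{eq:innov}
\nu_A=T_A^{-1/2}\big(O_A-Q_A^{1/2}\hat w_A\big)=\psi_A^\top\Big(w-\sum_{J\supsetneq A}Q_J^{1/2}e_J\Big)+T_A^{-1/2}e_A
\end{equation}
has identity covariance, and $\bE\,w\nu_A^\top=\psi_A$.

If $A\subsetneq A'$, then $\nu_{A'}$ is a function of $(O_J)_{J\supsetneq A}$, so it is independent of $\nu_A$. If $A$ and $A'$ are incomparable, the only variables common to their expressions~\eqref{eq:innov} are $w$ and the $e_J$ with $J\supseteq A\cup A'$. Hence
\[
\bE\,\nu_A\nu_{A'}^\top=\psi_A^\top P_{A\cup A'}\psi_{A'} .
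\]
The squared Frobenius norm of this matrix is $\Tr(G^c_{a_A}G^c_{a_{A'}})<\tau$, where $c=a_{A\cup A'}$. So each off-diagonal block of the covariance $V$ of $\nu=(\nu_A)_A$ has norm at most $2^{-g-1}$. There are fewer than $2^g$ types, and therefore $V\succeq I/2$.

The vector $\nu$ is an invertible triangular transformation of $(O_A)_A$. The conditional covariance of $w$ given $\nu$ is thus $P^{-1}$. With $\Psi=(\psi_A)_A$ we obtain
\[
I-P^{-1}=\Psi V^{-1}\Psi^\top\preceq2\sum_AM_A .
\]
Finally, we may assume $\|v\|=1$. By Cauchy--Schwarz, $vv^\top\preceq\Lambda^2\sum_iB_{b_i}B_{b_i}^\top\preceq P-I$. Hence $I-P^{-1}\succeq I-(I+vv^\top)^{-1}=vv^\top/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}

Let $j$ be the level of $c$, and write $\Delta=D_{j-1}$ and $G_a=G_a^c$. Each side of the conflict graph has at most $\bar N$ vertices and total weight at most one. Each vertex has weight at least $1/\bar N$. By~\eqref{eq:D}--\eqref{eq:B2}, we have $0\preceq G_a\preceq I$ and $\Tr G_a\le\Delta$, and on each side
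\begin{equation}\label{eq:iso}
\sum_a\mu(a)G_a\preceq\eta I,\qquad\eta=\frac{4\omega_j}{\omega_{j-1}}=\frac{4K\Delta}{D_j}<(m_0\Delta)^{-5\ell}.
\end{equation}

Let $F$ be a nonempty set of edges. Call a nonempty vertex set $U$ \emph{$m$-dense} if every $a\in U$ has $\deg_F(a)>0$ and has at least $\deg_F(a)/m$ of its $F$-neighbors in $U$. Call it \emph{good of order $m$} if, in addition, $m\ge m_0$ is a power of two and $\mu(U)\le m^{-K}$.

To \emph{prune} a set $W$, delete vertices that violate the density condition until none is left. Deleting $a$ destroys at most $\deg_F(a)/m$ edges. So pruning yields an $m$-dense set whenever
\begin{equation}\label{eq:prune}
\#\{\text{edges of }F\text{ inside }W\}>\frac1m\sum_{a\in W}\deg_F(a).
\end{equation}

\begin{lemma}\label{lem:good}
For every nonempty $F$, a good set can be found in time $(2^gN)^{O(1)}$.
\end{lemma}
\begin{proof}
\emph{Step 1: regularization.} For non-isolated vertices, $\deg_F(a)/\mu(a)$ lies in $[1,\bar N^2]$. Split each side into at most $L$ dyadic classes of this ratio. Some pair of classes carries at least $|F|/L^2$ edges. By~\eqref{eq:prune}, pruning their union gives a $4L^2$-dense set, with sides $V_1$ and $V_2$.

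Let $F'$ be the set of edges of $F$ inside it. On $V_i$ define the probability measure $\pi_i(a)=\deg_{F'}(a)/|F'|$. The ratio $\pi_i/\mu$ varies by a factor of at most $8L^2$ on $V_i$, and so
\begin{equation}\label{eq:reg}
\mu(a)\le8L^2\pi_i(a),\qquad\pi_i(a)\le8L^2\mu(a)/\mu(V_i).
\end{equation}
If $\mu(V_1\cup V_2)\le m_0^{-K}$, then $V_1\cup V_2$ is good of order $m_0$. Otherwise we may assume $\mu(V_1)\ge m_0^{-K}/2$. Then~\eqref{eq:iso} and~\eqref{eq:reg} give
\begin{equation}\label{eq:Gbar}
\bar G:=\sum_{a\in V_1}\pi_1(a)G_a\preceq m_0^{K+1}\eta I .
\end{equation}

\emph{Step 2: the search.} For $a\in V_1$, let $\phi_t^a$ be the density at time $t$ of the simple random walk on $F'$ started from $a$. The density is taken with respect to $\pi_1$ or $\pi_2$, according to the parity of $t$.

For each $a$ and each $t<\ell$, form every union $W$ of a superlevel set of $\phi_t^a$ and a superlevel set of $\phi_{t+1}^a$. Prune each nonempty $W$ for every power of two $m\ge m_0$ with $\mu(W)\le m^{-K}$. This takes the stated time. Suppose that no good set is found. We derive a contradiction.

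Take one such $W$. Let $x,x'$ be the $\pi$-measures of its two parts, and let $e$ be the fraction of $F'$ that lies inside $W$. Put $z=\max(x,x')$ and $u=(16L^2z)^{1/K}$. We claim that
\begin{equation}\label{eq:expand}
e\le m_0zu\le m_0^2z^{1+1/K}.
\end{equation}
If $u>1/m_0$, this follows from $e\le z$. Otherwise let $m$ be the largest power of two with $m\le1/u$. Then $m\ge m_0$, and $\mu(W)\le16L^2z\le m^{-K}$ by~\eqref{eq:reg}. Hence~\eqref{eq:prune} fails. Since $\sum_{a'\in W}\deg_F(a')\le8L^2z|F'|$, we get $e\le8L^2z/m\le16L^2zu$. This proves~\eqref{eq:expand}.

Let $\theta=(K+1)/(2K+1)$, so that $(1+1/K)(1-\theta)=\theta$. We also have $e\le\min(x,x')$. Combining this bound and~\eqref{eq:expand} with exponents $\theta$ and $1-\theta$ gives
\begin{equation}\label{eq:hyper}
e\le m_0(xx')^\theta .
\end{equation}

\emph{Step 3: the walk mixes.} Fix $a$, and let $h_t$ be the squared $L^2(\pi)$ norm of $\phi_t^a$. By Markov's inequality, $\pi(\phi_t^a>\lambda)\le\min(\lambda^{-1},h_t\lambda^{-2})$. Splitting the integral at $\lambda=h_t$ gives
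\[
\int_0^\infty\pi(\phi_t^a>\lambda)^\theta\,d\lambda\le\Big(\frac1{1-\theta}+\frac1{2\theta-1}\Big)h_t^{1-\theta}\le(2K+4)h_t^{1-\theta}.
\]
The value of $\phi_{t+1}^a$ at a vertex is the average of $\phi_t^a$ over its neighbors. So $h_{t+1}$ is the mean, over the edges of $F'$, of the product of $\phi_t^a$ and $\phi_{t+1}^a$ at the two ends. Writing both functions as integrals of their superlevel sets and using~\eqref{eq:hyper}, we obtain
\[
h_{t+1}\le m_0(2K+4)^2(h_th_{t+1})^{1-\theta}\le m_0^2(h_th_{t+1})^{1-\theta}.
\]
Thus $h_{t+1}\le m_0^4h_t^{K/(K+1)}$. Since $\ln h_0\le2\ln\bar N\le L$,
\[
\ln h_\ell\le4(K+1)\ln m_0+L\exp\{-\ell/(K+1)\}\le(4K+5)\ln m_0 .
\]
Let $a_0,a_1,\dots$ be the walk started from $\pi_1$. By reversibility, the density of $(a_0,a_{2\ell})$ at $(a,a')$ with respect to $\pi_1\otimes\pi_1$ is $\langle\phi_\ell^a,\phi_\ell^{a'}\rangle_\pi$. By Cauchy--Schwarz it is at most $m_0^{4K+5}$.

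\emph{Step 4: correlation persists.} Let $\chi(t)=\bE\,\Tr(G_{a_0}G_{a_{2t}})$. All these traces are nonnegative, so Step~3 and~\eqref{eq:Gbar} give
\begin{equation}\label{eq:upper}
\chi(\ell)\le m_0^{4K+5}\Tr(\bar G^2)\le m_0^{5K+6}\eta\Delta .
\end{equation}
For a lower bound, note that $\|G_a\|_F^2\le\Delta$ for every $a$, so $\chi(0)\le\Delta$. Every edge is a conflict, and $\chi(1)=\bE\|\bE[G_{a_0}\mid a_1]\|_F^2$. Hence Cauchy--Schwarz gives
\[
\tau\le\bE\,\Tr(G_{a_0}G_{a_1})\le\sqrt{\chi(1)\Delta}.
\]
The two-step transition operator is positive semidefinite on $L^2(\pi_1)$. So $\chi(t)/\chi(0)$ is the $t$-th moment of a probability measure on $[0,1]$. By Jensen's inequality,
\[
\chi(\ell)\ge\chi(1)^\ell/\chi(0)^{\ell-1}\ge\Delta(\tau/\Delta)^{2\ell}.
\]
Now $\tau\ge1/m_0$ and $5K+6\le3\ell$. Comparison with~\eqref{eq:upper} therefore yields $\eta\ge(m_0\Delta)^{-5\ell}$. This contradicts~\eqref{eq:iso}.
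\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $F$ be the set of all edges. Find a good set by Lemma~\ref{lem:good}, add it to the list, and delete from $F$ the edges inside it. Repeat until $F$ is empty, which takes at most $\bar N^2$ repetitions. Properties (i) and (ii) are immediate. Each set of order $m$ multiplies the remaining degree of each of its vertices by at most $1-1/m$, and it contains only vertices of positive degree. So a vertex lies in at most $1+m\ln\bar N\le mL$ such sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:geo}}
\begin{proof}
By~\eqref{eq:D}, $\ln(m_0D_j)\le7\ell\ln(m_0D_{j-1})$. Hence $\ln D\le(7\ell)^{g-1}\ln(m_0s)$, which gives the stated bound. The case $D\ge n$ is trivial, so assume $D<n$.

\emph{Size and time.} There are at most $m^3$ moves of order $m$. An explored sequence has $\prod_rm_r^4\le\bar N$. Summing over sequences of orders, the number of explored sequences is at most
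\[
\sum_{(m_r)}\prod_rm_r^3\le\bar N\sum_{(m_r)}\prod_rm_r^{-1}\le\bar N\sum_{r\ge0}(2/m_0)^r\le2\bar N .
\]
Each labeling has at most $2^g\bar N$ cells. This bounds $|\cM|$. Propositions~\ref{prop:bal} and~\ref{prop:cover} bound the time, and~\eqref{eq:B1} bounds the traces.

\emph{Correctness.} Fix $v$ and its tuple $z_i=(i,b_i)$. The tuple is coherent for the initial labeling. If it is coherent and has no conflict, Proposition~\ref{prop:free} gives~\eqref{eq:dom}.

Otherwise some $a_A$ and $a_{A'}$ are in conflict. By Proposition~\ref{prop:cover}, they lie in a common set $U$ of some order $m$. Let $t,t'\le mL$ be the positions of $U$ among the sets of order $m$ that contain $a_A$ and $a_{A'}$, respectively. Under the move $(A,A',m,t,t')$, every $z_i$ with $i\in A\cup A'$ receives the symbol $U$. So the tuple stays coherent.

Its new cell of type $A\cup A'$ contains only items from cells in $U$. That cell therefore has at most $\mu(U)|a_{A\cup A'}|\le m^{-K}|a_{A\cup A'}|$ items. No other cell of the tuple grows. The product $\prod_J|a_J|$ over all types is initially at most $\bar N^{2^g}$, and it is always at least one.

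Hence this process ends at a labeling in which the tuple has no conflict. The orders used satisfy $\prod_rm_r\le\bar N^{2^g/K}=\bar N^{1/4}$. The construction explores that sequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}
\begin{proof}
There are $N\le16d^{\lceil k/g\rceil}$ blocks of width $s=\lceil k/g\rceil+1$, and at most $2^{O(g)}\log(nd\Lambda)$ rounds. This gives~\eqref{eq:time}. For the analysis, we continue the iteration past the stopping time. Put
\[
r^+=\frac{3\sigma n^{3/2}}{\varepsilon(1-\varrho)\delta},\qquad r^-=\frac{\zeta\sigma\sqrt n}{4}=\frac{\sigma\sqrt\Gamma}{12}\ge\frac1\Lambda .
\]
Let $t_0$ be the first $t$ with $r_t\le r^+$, and let $t_1$ be the last $t$ with $r_t\ge r^-$. Then $0\le t_1-t_0\le2^{O(g)}\log(n/\delta)$.

\emph{Step 1: few iterates are possible.} In round $t$, the vectors $y$ and $f$ are rounded to different points with probability at most $\bE\|\xi\|_1\sqrt n/(\varepsilon r_t)$. The sum of these bounds over $t<t_0$ is at most $\delta/3$. Outside this event, $f_{t_0}$ equals a vector determined by $\mathbf X$, $f$ and the shifts.

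Let $\mathcal F$ consist of that vector and all vectors reachable from it by possible outcomes of step~4 up to time $t_1$. This set is independent of $\xi$. Each round has at most $1+2^{g+1}(gN)^2(5\sqrt n/\varepsilon)^{D/\alpha^2}$ outcomes, so
\[
\log|\mathcal F|\le2^{O(g)}(D+\log N)\log^2(n/\delta).
\]
We apply Gaussian and $\chi^2$ tail bounds with a union bound. With probability at least $1-2\delta/3$, we have $0.9\sigma\sqrt n\le\|\xi\|\le2\sigma\sqrt n$ and
\begin{equation}\label{eq:noise}
\|\Pi_H\xi\|\le\sigma\sqrt{E},\qquad|\langle\xi,f-f'\rangle|\le\sigma\sqrt E\,\|f-f'\|
\end{equation}
for all $f'\in\mathcal F$ and $H\in\mathcal H(f')$. Here $E\le2^{O(g)}(D+\log N)\log^2(n/\delta)$. Since $s\log N\le(k\log d)^{O(1)}$, we can choose the constant in $\Gamma_g$ so that $E\le(\varepsilon/12)^2\Gamma$.

We work on these events from now on. They imply
\begin{equation}\label{eq:small}
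\|\Pi_H\xi\|\le\varepsilon r_t\qquad\text{for all }t\le t_1\text{ and }H\in\mathcal H(f_t).
\end{equation}
Indeed, for $t<t_0$ we use $\|\xi\|\le\varepsilon r^+$. For $t\ge t_0$ we use $\sigma\sqrt E\le\varepsilon r^-$.

\emph{Step 2: part (a).} For $f'\in\mathcal F$, expanding the square and using~\eqref{eq:noise} gives
\[
\|y-f'\|^2\ge\|\xi\|^2-\sigma^2E\ge\sigma^2n/4 .
\]
Thus $r_{t_1}\le2r^-\le\zeta\|y-f_{t_1}\|$. The algorithm therefore stops by time $t_1$, through its first stopping condition. If it stops at a time $t\ge t_0$, the last display proves (a). If it stops earlier, then $\|y-\hat f\|\ge r_t>r^+\ge\|\xi\|$, and (a) holds again.

\emph{Step 3: part (b).} We show by induction that $\|f-f_t\|\le r_t$ for $t\le t_1$. This is clear for $t=0$. Assume it for some $t<t_1$, and put $v=f-f_t$.

Split the support of $\beta$ into $g$ parts of size at most $\lceil k/g\rceil$. This writes $v$ as a combination of $g$ blocks with coefficient norm at most $R(d\Lambda+1)$. If $\|v\|\ge0.4r_t\ge0.4/\Lambda$, then Theorem~\ref{thm:geo} applies. By~\eqref{eq:dom}, some $M\in\cM$ has $v^\top Mv\ge2\alpha^2\|v\|^2$. As $M\preceq I$, the subspace $H^*$ of this $M$ has $\|\Pi_{H^*}v\|\ge\alpha\|v\|$.

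By~\eqref{eq:small} and $\|y_t-y\|\le\varepsilon r_t$, the projections of $y_t-f_t$ and of $v$ onto any member of $\mathcal H(f_t)$ differ by at most $2\varepsilon r_t$. So the chosen subspace satisfies
\[
\|\Pi_Hv\|\ge(\alpha\|v\|-4\varepsilon r_t)_+ .
\]
This also holds when $\|v\|<0.4r_t$, because the right side is then zero. Moreover $\|w\|\le2r_t$, and the step taken lies in $H$ within $3\varepsilon r_t$ of $\Pi_Hv$. Therefore
\[
\|f-f_{t+1}\|^2\le\|v\|^2-(\alpha\|v\|-4\varepsilon r_t)_+^2+9\varepsilon^2r_t^2\le(1-0.27\alpha^2)r_t^2\le r_{t+1}^2 .
\]
The second inequality holds because the middle expression increases with $\|v\|$. This completes the induction.

At the stopping time, $r_t\le\zeta(\|\xi\|+r_t)$ with $\zeta\le1/3$. Hence $\|\hat f-f\|\le r_t\le3\zeta\sigma\sqrt n=\sigma\sqrt\Gamma$. In particular $t\ge t_0$, so~\eqref{eq:noise} applies to $\hat f$. It gives
\[
\|y-\hat f\|^2\le\|\xi\|^2+2\sigma^2\sqrt{E\Gamma}+\sigma^2\Gamma\le\|\xi\|^2+2\sigma^2\Gamma .\qedhere
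\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}
\begin{proof}
Fix a response $i$ and a candidate $j$. Let $\xi\in\bR^n$ be the vector of errors in~\eqref{eq:node}, and let $\sigma^2=1/\Omega_{ii}$.

Given all variables other than $Z_i$ and $Z_j$, the variable $Z_j$ is normal with a constant variance of at least $1/\Omega_{jj}$. This holds for a response $j$ by~\eqref{eq:model}, and for a covariate $j$ in the jointly normal case. So the observed column of $Z_i$ equals a function of the remaining columns plus
\[
\xi'=\xi+\gamma\tilde\xi,\qquad\gamma^2\ge\beta_j^2/\Omega_{jj}.
\]
Here $\tilde\xi$ is standard normal, and $\xi$, $\tilde\xi$ and the remaining columns are independent. If $\Omega_{ij}=0$, then $\gamma=0$ and the function is a $k$-sparse combination of the remaining columns.

Both noise variances lie in $[1/\Lambda_0,\Lambda_0]$, and $|\beta|_\infty\le\Lambda_0^2$. So Theorem~\ref{thm:reg} applies to every call, conditionally on its design. There are at most $d^2$ calls, and all their conclusions hold with probability at least $1-\delta/2$. By taking $C'$ large, we make $\Gamma/(n\kappa^2)$ smaller than any given absolute constant.

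By Gaussian and $\chi^2$ tail bounds, the following hold for all pairs with probability at least $1-\delta/2$:
\[
0.9n\sigma^2\le\|\xi\|^2\le1.1n\sigma^2,\qquad\|\tilde\xi\|^2\ge0.9n,\qquad|\langle\xi,\tilde\xi\rangle|\le0.1\kappa\sigma n .
\]
On these events, Theorem~\ref{thm:reg} shows that $R_i/\|\xi\|^2$ lies within $1\pm\kappa^2/20$. If $\Omega_{ij}=0$, the same is true of $R_{ij}/\|\xi\|^2$. Then $R_{ij}/R_i<1+\kappa^2/8$, and the pair is rejected.

Now suppose $|\Omega_{ij}|\ge\kappa\sqrt{\Omega_{ii}\Omega_{jj}}$. Then $\gamma^2\ge\kappa^2\sigma^2$, so $\|\xi'\|^2\ge\|\xi\|^2+0.7n\gamma^2$. The variance of each entry of $\xi'$ is at most $2\gamma^2/\kappa^2$. Part (a) of Theorem~\ref{thm:reg} gives
\[
R_{ij}\ge\|\xi\|^2+0.7n\gamma^2-2\gamma^2\Gamma/\kappa^2\ge(1+\kappa^2/4)\|\xi\|^2 .
\]
Hence $R_{ij}/R_i>1+\kappa^2/8$, and the pair is selected.
\end{proof}

\end{document}
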